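\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Spatial Mixing of Coloring Random Graphs:\\
The Fixed-Vertex Threshold is $d+(1+o(1))\sqrt{2d\ln d}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the number of colors from which proper $q$-colorings of $G(n,d/n)$, with $d>1$ fixed, exhibit strong spatial mixing with respect to a fixed vertex (with high probability, at super-constant distances). Yin proved this property for $q\ge\alpha d+23$ with $\alpha>2$. Let $\lambda=d\cdot\Pr[\Poi(d)\ge q-2]$. We prove that the property holds whenever $\lambda$ is below an absolute constant, and that it fails whenever $q\ge d+2$ and $\lambda>1$. Hence $q\ge d+\sqrt{2d\ln d}+O(1)$ colors suffice for every $d>1$, and as $d\to\infty$ the threshold is
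\[
q=d+\sqrt{d\,\bigl(2\ln d-\ln\ln d+O(1)\bigr)}.
\]
We also give the explicit sufficient condition $q\ge1.4d+23$. The proof extends the $\ell_2$ contraction of Chen, Liu, Mani and Moitra to blocks of high-degree vertices, and replaces the usual sum over paths by a moment induction.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The Gibbs measure of proper $q$-colorings of a graph is the uniform distribution on the maps from the vertices to $[q]=\{1,\dots,q\}$ that leave no edge monochromatic. It has \emph{strong spatial mixing} if the effect on a vertex of changing some prescribed colors decays exponentially with the distance to the change, however many other vertices have prescribed colors and however close they are. This property underlies the correlation decay approach to approximate counting~\cite{Weitz06}. For maximum degree $d$, it holds on triangle-free graphs with about $1.763d$ colors~\cite{GKM15}, and on trees with $d+3$ colors~\cite{CLMM}.

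The random graph $G(n,d/n)$ has bounded average degree but unbounded maximum degree, and this changes the problem. Yin~\cite{Yin14} observed that along a path of vertices of degree at least $q$, the neighbors of the path can be colored so that only two colors remain for the path. One end then determines the other. For any constant $q$, the random graph contains such paths of logarithmic length, so strong spatial mixing cannot hold at all vertices at once. Yin therefore considered strong spatial mixing \emph{with respect to a fixed vertex}, and proved it for $q\ge\alpha d+23$ with any $\alpha>2$.

More recently, Li and Yang~\cite{LY26b} proved logarithmic coupling independence and rapid mixing of Glauber dynamics on $G(n,d/n)$ for $q\ge(1+\eta)d$, and Schiller~\cite{Sch26} proved rapid mixing for $q\ge d+d^{1/2+\epsilon}$, both for large $d$. These results suggest that the factor $2$ can be replaced by $1$. We show that it can, and we determine the next two terms of the threshold. The governing quantity is
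\[
\lambda(d,q)=d\cdot\Pr[\Poi(d)\ge q-2],
\]
which is the branching number of the paths in Yin's example.

\begin{assumption}\label{assumption}
We work in the following setting.
\begin{itemize}
\item The real number $d>1$ and the integer $q$ are fixed, and one of the following holds:
\begin{itemize}
\item[(a)] $\lambda(d,q)\le\lambda_0$, where $\lambda_0>0$ is a sufficiently small absolute constant;
\item[(b)] $q\ge1.4d+23$.
\end{itemize}
\item A vertex $v\in V$ is chosen first, and then $G=(V,E)$ is drawn from $G(n,d/n)$.
\end{itemize}
\end{assumption}

Write $\mu_v^\sigma$ for the law of the color of $v$ given a partial coloring $\sigma$. We call $\sigma$ feasible if it extends to a proper coloring of the whole graph.

\begin{theorem}\label{thm-main}
Under Assumption~\ref{assumption} there is $C=C(d,q)>0$ such that, for any $t(n)\to\infty$, the following holds with high probability. The graph $G$ is $q$-colorable, and for every $\Lambda\subseteq V$ and all feasible $\sigma,\tau\in[q]^\Lambda$ whose set of disagreements $\Delta$ satisfies $\dist(v,\Delta)\ge t(n)$,
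\[
\|\mu_v^\sigma-\mu_v^\tau\|_{\TV}\le\exp(-C\cdot\dist(v,\Delta)).
\]
\end{theorem}

Taking for $\Lambda$ the vertex boundary $\partial R$ of a region $R\ni v$ gives the conclusion of the main theorem of~\cite{Yin14}. Condition (b) is weaker than the hypothesis of that theorem for every $d>1$. Condition (a) is optimal for $q\ge d+2$, up to the value of $\lambda_0$, as the next theorem shows. Let $\zeta(d)>0$ be the survival probability of the $\Poi(d)$ branching process. It is also the limiting probability that $v$ lies in the giant component.

\begin{theorem}\label{thm-lower}
Let $d>1$, $q\ge d+2$ and $\lambda(d,q)>1$. Fix $v$ and draw $G$ from $G(n,d/n)$. For every $\epsilon>0$ there is $\delta>0$ such that the following holds with probability at least $\zeta(d)-\epsilon-o(1)$. For every integer $r$ with $\frac1\delta\le r\le\frac{\ln n}{6\ln d}$, there are a region $R\ni v$ and feasible $\sigma,\tau\in[q]^{\partial R}$, differing only at one vertex at distance $r$ from $v$, with $\|\mu_v^\sigma-\mu_v^\tau\|_{\TV}\ge\delta$.
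\end{theorem}

Define the threshold $q^*(d)$ as the least integer such that the conclusion of Theorem~\ref{thm-main} holds for all $q\ge q^*(d)$.

\begin{corollary}\label{cor-threshold}
There is an absolute constant $\beta$ such that $q^*(d)\le d+\sqrt{2d\ln d}+\beta$ for all $d>1$. As $d\to\infty$,
\[
q^*(d)=d+\sqrt{d\,(2\ln d-\ln\ln d+O(1))}
=d+\sqrt{2d\ln d}-\bigl(\ln\ln d+O(1)\bigr)\sqrt{\frac{d}{8\ln d}}.
\]
\end{corollary}

In particular, $q\ge\alpha d+\beta_\alpha$ suffices for every $\alpha>1$ and a suitable constant $\beta_\alpha$. On the other hand $d+O(1)$ colors do not suffice, in contrast with trees of maximum degree $d$. We do not compute $\lambda_0$ or $\beta$. The proof shows that $\lambda(d,q)\le10^{-5}$ is enough once $q$ is large.

Two ingredients come from earlier work. We measure errors in the weighted $\ell_2$ norm of Chen, Liu, Mani and Moitra~\cite{CLMM}, and our one-step estimates in Lemma~\ref{lemma-Z} and Lemma~\ref{lemma-step}(2) adapt theirs. We use cutsets of low-degree vertices and group high-degree vertices into blocks, as Yin~\cite{Yin14} does. Together with a sum over paths, these give condition (b).

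The new difficulty is that near the threshold high-degree vertices are everywhere: a constant fraction of all vertices have a neighbor of degree above $q$. They cannot be isolated behind low-degree buffers as in~\cite{LY26b,Sch26}. Moreover, our estimate contracts at a typical vertex only by a factor $1-\Theta(\sqrt{\ln d/d})$. We show that this small gain pays for the whole block hanging below the vertex, unless the vertex or its block is exceptional. Exceptional vertices receive a \emph{charge} that records their excess error. We then prove by induction that a high moment of the charge stays below $d^{-0.51}$. The children of a vertex thus typically carry a total charge of at most about $d^{0.49}$, which the $q-d\approx\sqrt{2d\ln d}$ spare colors absorb.

\paragraph{Related work.}
Jonasson~\cite{Jon02} found the uniqueness threshold for colorings of regular trees. Strong spatial mixing on bounded-degree trees was studied in~\cite{EGHSV19,CLMM}, and a recent preprint~\cite{DA26} announces it with one color more than the maximum degree. For $G(n,d/n)$, deterministic approximate counting is known with $3d+O(1)$ colors~\cite{YZ16}, and for large $d$ with $(2+\eta)d$ colors~\cite{LY26a}, which matches Yin's range to leading order. Sampling algorithms are given in~\cite{Eft16,EHSV18,LY26b,Sch26,GZ26}. The closest of these in method is~\cite{LY26b}, which applies the tree estimates of~\cite{CLMM} at vertices far from all high-degree vertices. Our results concern correlation decay only, and Theorem~\ref{thm-lower} is not an obstruction to sampling or counting.

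\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Gibbs measure.}
For a finite $q$-colorable graph and a feasible $\sigma\in[q]^\Lambda$, the vector $\mu_v^\sigma$ is the marginal at $v$ of a uniformly random proper coloring extending $\sigma$. The vertices of $\Lambda$ are called \emph{pinned}. The vertex boundary $\partial R$ consists of the vertices outside $R$ with a neighbor in $R$. We write $\I[\cdot]$ for an indicator and $x_+=\max(x,0)$.

\paragraph{Trees.}
Let $T$ be a locally finite tree with root $v$, and let $T_r$ be its restriction to depths $0,\dots,r$. A vertex $u$ has $D_u$ children and \emph{slack} $\gamma_u=q-D_u$, which may be negative. The \emph{Poisson tree} is the Galton--Watson tree with offspring distribution $\Poi(d)$. The letter $D$ denotes a $\Poi(d)$ variable.

\paragraph{Random graph model.}
An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$ with $d$ and $q$ fixed. We need three standard facts.

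\begin{proposition}\label{prop-graph}
Fix $d>1$ and $v$, and let $L=\lfloor\frac{\ln n}{5\ln d}\rfloor$. One can couple $G\sim G(n,d/n)$ with a Poisson tree $T$ so that w.h.p.:
\begin{enumerate}
\item the ball of radius $L$ around $v$ induces a rooted graph isomorphic to $T_L$;
\item any two vertices in the same component of $G$ are at distance $O(\ln n)$;
\item for any integer $q\ge d+2$, the vertices of $G$ can be ordered so that each has at most $q-2$ earlier neighbors.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Since $\E|T_L|\le(L+1)n^{1/5}$, w.h.p.\ $|T_L|\le n^{1/4}$. Explore $G$ from $v$ by breadth-first search. While at most $n^{1/4}$ vertices have been found, the number of new neighbors of the current vertex is within total variation distance $O(n^{-3/4})$ of $\Poi(d)$. The probability of any further edge among $n^{1/4}$ found vertices is $O(n^{-1/2})$.

(2) See~\cite{RW10}.

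(3) For $k\ge3$ and $d<c_k=\min_{x>0}x/\Pr[\Poi(x)\ge k-1]$, w.h.p.\ $G$ has no nonempty subgraph of minimum degree at least $k$~\cite{PSW96,JL07}. Markov's inequality, which is strict here, gives $c_k>k-1$. Take $k=q-1$, repeatedly delete a vertex of minimum degree, and reverse the order.
\end{proof}

\paragraph{Poisson tails.}
If $d\to\infty$, $y/\sqrt d\to\infty$ and $y=o(d^{2/3})$, then Stirling's formula gives the standard estimate
\begin{equation}\label{eq:tail}
\Pr[D\ge d+y]=(1+o(1))\frac{\sqrt d}{y\sqrt{2\pi}}\exp\Bigl(-\frac{y^2}{2d}\Bigr).
\end{equation}
For a real constant $b$, let $Q_b(d)=\bigl\lceil d+\sqrt{d(2\ln d-\ln\ln d+b)}\,\bigr\rceil$. By~\eqref{eq:tail},
\begin{equation}\label{eq:window}
\lim_{d\to\infty}\lambda(d,Q_b(d))=\frac{\e^{-b/2}}{2\sqrt\pi}.
\end{equation}
The function $\lambda(d,q)$ is nonincreasing in $q$. In $d$ it is continuous and increases from $0$ to $\infty$.

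\section{Correlation decay along trees}\label{sec:tree}

In this section $q\ge3$, and $T$ is an arbitrary locally finite tree with root $v$. No bound on its degrees is assumed.

\begin{definition}[influence]
For $r\ge1$, let $\err_r(T)$ be the maximum of $\|\mu_v^\sigma-\mu_v^\tau\|_{\TV}$, computed in $T_r$, over all vertex sets $\Lambda$ of $T_r$ and all feasible $\sigma,\tau\in[q]^\Lambda$ that differ only at depth $r$.
\end{definition}

\begin{proposition}\label{prop-monotone}
If $T$ is a subtree of $T'$ with the same root, then $\err_r(T)\le\err_r(T')$.
\end{proposition}

\begin{proof}
Every proper coloring of $T_r$ has exactly $(q-1)^{|T'_r|-|T_r|}$ extensions to $T'_r$. So a feasible partial coloring of $T_r$ gives the same marginal at $v$ in both trees.
\end{proof}

\begin{definition}[cutset]
An \emph{$r$-cutset} is a set $S$ of vertices of depth less than $r$ and slack at least $2$, none an ancestor of another, such that every vertex at depth $r$ has an ancestor in $S$.
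\end{definition}

We give two bounds on $\err_r(T)$. The first is a sum over paths, and it will yield condition (b).

\begin{theorem}\label{thm-pointwise}
Let $f_q(k)=\frac{1}{\e(q-k-2)}$ for $k\le q-3$, and $f_q(k)=k$ for $k\ge q-2$. For every $r$-cutset $S$,
\[
\err_r(T)^2\le16\sum_{x\in S}\ \prod_{u\text{ proper ancestor of }x}f_q(D_u).
\]
\end{theorem}

The second bound is tuned to the threshold. It involves a real parameter $d<q$, and we put
\[
s=q-d,\qquad w=\frac ds,\qquad\Gamma=0.28s,\qquad\rho=1-\frac1{100w}.
\]
We use it in the regime
\begin{equation}\label{eq:regime}
d\to\infty,\qquad s=(1+o(1))\sqrt{2d\ln d}.
\end{equation}
Here $w=d^{1/2-o(1)}$, $s/w=(2+o(1))\ln d$, and $w^2/s\to\infty$. In this regime the meaning of ``large $d$'' never depends on the tree or on the integers $r$ and $k$ below.

\begin{definition}[blocks]
A vertex $u$ is \emph{heavy} if $\gamma_u<3w$, and \emph{light} if $\gamma_u\ge\Gamma$. The \emph{block} $B_u$ consists of $u$ and all descendants $x$ of $u$ such that every vertex on the path from $u$ to $x$, except possibly $u$, is heavy. Let $\partial^+B_u$ be the set of children of vertices of $B_u$ that lie outside $B_u$. The \emph{weight} of the block is
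\[
W_u=\sum_{x\in B_u\setminus\{u\}}\omega_x,\qquad\text{where }\omega_x=w+1.02\,(D_x-q)_+.
\]
\end{definition}

The vertices of $\partial^+B_u$ are non-heavy. For large $d$ we have $\Gamma\ge3w$, so light vertices are non-heavy as well.

\begin{definition}[charges]\label{def-charge}
Suppose that all blocks are finite. For a non-heavy vertex $u$, let $\xi_0(u)=\I[u\text{ is not light}]$. Given $\xi_k$, put
\[
\Xi=\sum_{i\in\partial^+B_u}\xi_k(i),\qquad
H=\sum_{i\in\partial^+B_u}\sqrt{\xi_k(i)},\qquad
F=\Xi+\Bigl(W_u\sqrt{2/\Gamma}+H/\sqrt w\Bigr)^2,
\]
and define
\[
\xi_{k+1}(u)=\begin{cases}
0&\text{if $u$ is light, $W_u\le0.27s$ and $\Xi\le w$,}\\
2+F/w&\text{otherwise.}
\end{cases}
\]
\end{definition}

The charge $\xi_k(u)$ depends only on the shape of the subtree below $u$, and not on any pinning. It lies in $\{0\}\cup[1,\infty)$, and it vanishes only if $u$ is light. The main result of this section is the following.

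\begin{theorem}\label{thm-block}
In the regime~\eqref{eq:regime}, the following holds for large $d$. Let $r\ge2$ and $k\ge0$. Suppose that all blocks of $T$ are finite, and that every path from $v$ to depth $r-1$ contains at least $k+1$ non-heavy vertices other than $v$. Then
\[
\err_r(T)\le4\rho^{k/2}\sum_{i\in\partial^+B_v}\sqrt{\max(1,\xi_k(i))}.
\]
\end{theorem}

\subsection{The point-wise correlation decay}

Fix $r$, and fix $\Lambda,\sigma,\tau$ as in the definition of $\err_r(T)$. Let $p_u^\sigma$ be the marginal at $u$ in the subtree of $T_r$ rooted at $u$, given the restriction of $\sigma$ to that subtree. Define $p_u^\tau$ in the same way. At a pinned vertex these are point masses. At an unpinned vertex both satisfy the recursion
\begin{equation}\label{eq:recursion}
p_u(c)=\frac1{Z_u}\prod_i(1-p_i(c)),\qquad Z_u=\sum_{c\in[q]}\prod_i(1-p_i(c)),
\end{equation}
where $i$ ranges over the children of $u$. Feasibility ensures that $Z_u>0$.

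\begin{lemma}\label{lemma-Z}
Let the $p_i$ in~\eqref{eq:recursion} be arbitrary probability vectors, and let $g\ge2$. Let $J$ be a set of $j$ children of $u$ whose vectors have all entries at most $1/g$. If $\ell=\gamma_u+j$ is positive, then
\[
Z_u\ge\ell\exp\Bigl(-\Bigl(1+\frac1g\Bigr)\frac j\ell\Bigr).
\]
In particular, if $\gamma_u\ge1$, then $Z_u\ge\gamma_u$ and all entries of $p_u$ are at most $1/\gamma_u$.
\end{lemma}

\begin{proof}
As $Z_u$ is affine in each $p_i$, we may assume that $p_i$ is a point mass for each $i\notin J$. These point masses avoid at least $q-(D_u-j)=\ell$ colors. Apply the AM--GM inequality to $\ell$ such colors, using $\ln(1-x)\ge-(1+1/g)x$ for $0\le x\le1/g$ and $\sum_cp_i(c)=1$. The last claim is the case $J=\emptyset$.
\end{proof}

Now fix an $r$-cutset $S$. A vertex is \emph{inner} if it is neither in $S$ nor a descendant of a vertex of $S$. Inner vertices have depth less than $r$, and their children are inner or in $S$. The colorings $\sigma$ and $\tau$ agree on the pinned vertices that are inner or in $S$.

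For $\theta\in[0,\pi/2]$, define vectors $p_u=p_u^\theta$ on $S$ and on the inner vertices as follows:
\begin{itemize}
\item if $u$ is pinned, $p_u$ is the point mass at $\sigma(u)=\tau(u)$;
\item if $u\in S$ is unpinned, $p_u=\cos^2\theta\cdot p_u^\sigma+\sin^2\theta\cdot p_u^\tau$;
\item if $u$ is inner and unpinned, $p_u$ is given by~\eqref{eq:recursion}.
\end{itemize}
To see that this is well defined, we check from the bottom up that $\{c:p_u(c)=1\}$ does not depend on $\theta$. For unpinned $u\in S$ this set is empty, by Lemma~\ref{lemma-Z}. If the claim holds for the children of an unpinned inner vertex $u$, then the set of colors with $\prod_i(1-p_i(c))>0$ does not depend on $\theta$, and it is nonempty at $\theta=0$. So $Z_u>0$ for all $\theta$, and the claim holds for $u$.

Each $p_u$ is therefore a smooth curve from $p_u^\sigma$ to $p_u^\tau$, whose support is constant for $0<\theta<\pi/2$. If $u$ is unpinned and $\gamma_u\ge1$, its entries are at most $1/\gamma_u$ throughout.

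For $0<\theta<\pi/2$, let $\dot p_u$ be the derivative in $\theta$. Put $z_u(c)=\dot p_u(c)/(1-p_u(c))$, with $z_u(c)=0$ if $p_u(c)=1$. The vector $z_u$ vanishes outside the support of $p_u$. Following~\cite{CLMM}, we measure the error at $u$ by
\[
a_u=\Bigl(\sum_{c:\,p_u(c)>0}\frac{z_u(c)^2}{p_u(c)}\Bigr)^{1/2}.
\]
Pinned vertices have $z_u=0$ and $a_u=0$.

\begin{lemma}\label{lemma-ends}
We have $\|\mu_v^\sigma-\mu_v^\tau\|_{\TV}\le\sup_\theta a_v$, and $a_u\le4$ for all $u\in S$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\|\dot p_v\|_1\le\|z_v\|_1\le a_v$. Integrating over $\theta$ bounds the total variation distance by $\frac\pi4\sup_\theta a_v$. For unpinned $u\in S$, Cauchy--Schwarz gives
\[
\dot p_u(c)^2\le4\sin^2\theta\cos^2\theta\,\bigl(p_u^\sigma(c)+p_u^\tau(c)\bigr)^2
\le4p_u(c)\bigl(\sin^2\theta\cdot p_u^\sigma(c)+\cos^2\theta\cdot p_u^\tau(c)\bigr).
\]
Divide by $p_u(c)$, sum over the support, and use $1-p_u(c)\ge1/2$ to get $a_u^2\le16$.
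\end{proof}

The next lemma describes one step of the recursion. Its first part holds whatever the degree of $u$.

\begin{lemma}\label{lemma-step}
Let $u$ be inner and unpinned, and fix $\theta$. There is a seminorm $N_u$ on $\mathbb R^q$ such that $a_u=N_u(\sum_iz_i)$, the sum being over the children of $u$, and such that:
\begin{enumerate}
\item every child $i$ satisfies $N_u(z_i)\le a_i$, and also $N_u(z_i)\le a_i\sqrt{2/\gamma_i}$ if $\gamma_i\ge1$;
\item if $Z_u>2$, then every set $J$ of children satisfies
\[
N_u\Bigl(\sum_{i\in J}z_i\Bigr)^2\le\frac1{\e(Z_u-2)}\sum_{i\in J}a_i^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $p_u$ is a point mass, take $N_u=0$. Otherwise write $\bar h=\sum_cp_u(c)h(c)$ and set
\[
N_u(h)^2=\sum_cp_u(c)\Bigl(\frac{h(c)-\bar h}{1-p_u(c)}\Bigr)^2.
\]
For $h=\sum_iz_i$, logarithmic differentiation of~\eqref{eq:recursion} on the support of $p_u$ gives $\dot p_u(c)=-p_u(c)(h(c)-\bar h)$. Hence $a_u=N_u(h)$.

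(1) For any $h$, the quantity
\[
\frac{h(c)-\bar h}{1-p_u(c)}=\sum_{b\ne c}\frac{p_u(b)}{1-p_u(c)}\,(h(c)-h(b))
\]
is an average of differences. So $N_u(h)\le\max_{b\ne c}|h(c)-h(b)|$. By Cauchy--Schwarz, $|z_i(c)-z_i(b)|\le a_i\sqrt{p_i(c)+p_i(b)}$. The sum $p_i(c)+p_i(b)$ is at most $1$, and it is at most $2/\gamma_i$ if $i$ is unpinned and $\gamma_i\ge1$. If $i$ is pinned, then $z_i=0$.

(2) Let $h=\sum_{i\in J}z_i$ and $P(c)=\sum_{i\in J}p_i(c)$. By Cauchy--Schwarz,
\[
h(c)^2\le P(c)\sum_{i\in J:\,p_i(c)>0}\frac{z_i(c)^2}{p_i(c)}.
\]
Also $p_u(c)P(c)\le P(c)\e^{-P(c)}/Z_u\le1/(\e Z_u)$. Since $p_u(c)\le1/Z_u$, and a variance is at most a second moment,
\[
N_u(h)^2\le\Bigl(1-\frac1{Z_u}\Bigr)^{-2}\sum_cp_u(c)h(c)^2
\le\frac{Z_u}{\e(Z_u-1)^2}\sum_{i\in J}a_i^2.
\]
Finally, $Z_u(Z_u-2)\le(Z_u-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-pointwise}]
Every inner vertex $u$ satisfies $a_u^2\le f_q(D_u)\sum_ia_i^2$. This is trivial if $u$ is pinned. If $D_u\le q-3$, it follows from Lemma~\ref{lemma-step}(2) and $Z_u\ge\gamma_u\ge3$. Otherwise it follows from $a_u\le\sum_ia_i$ and Cauchy--Schwarz. Iterate from the root down to $S$ and apply Lemma~\ref{lemma-ends}.
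\end{proof}

\subsection{The block-wise correlation decay}

Theorem~\ref{thm-pointwise} loses too much near the threshold. The bound $Z_u\ge\gamma_u$ treats all children as pinned, while the sum $\sum_ia_i^2$ treats them all as sources of error. The next lemma avoids this double loss for the uncharged children, and it handles an entire block in one step.

\begin{lemma}\label{lemma-block}
In the regime~\eqref{eq:regime}, the following holds for large $d$. Suppose that all blocks are finite, that $u$ is non-heavy, and that all vertices of $B_u$ are inner. If $A\ge0$ and $a_i^2\le A^2\max(1,\xi_k(i))$ for all $i\in\partial^+B_u$, then
\[
a_u^2\le\rho A^2\max(1,\xi_{k+1}(u)).
\]
\end{lemma}

\begin{proof}
We may assume that $u$ is unpinned. Let $\Xi,H,F$ be as in Definition~\ref{def-charge}. For $x\in B_u$, let $J_x$ be the set of unpinned non-heavy children $i$ of $x$ with $\xi_k(i)=0$. Each $i\in J_x$ is light, so the entries of $p_i$ are at most $1/\Gamma$, and $a_i\le A$. Every other non-heavy child $i$ of $x$ is pinned or has $\xi_k(i)\ge1$. In both cases $a_i^2\le A^2\xi_k(i)$.

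\emph{Step 1: one heavy vertex.} Let $x\in B_u\setminus\{u\}$ be unpinned. We claim that
\begin{equation}\label{eq:heavy}
N_x\Bigl(\sum_{i\in J_x}z_i\Bigr)\le A\,\omega_x\sqrt{2/\Gamma}.
\end{equation}
Let $j=|J_x|$. If $j\le\omega_x$, the claim follows from Lemma~\ref{lemma-step}(1) and the triangle inequality.

If $j>\omega_x$, then $j>w$ and $(D_x-q)_+<j/1.02$. Hence $\ell=\gamma_x+j>j/51$, and Lemma~\ref{lemma-Z} with $g=\Gamma\ge51$ gives
\[
Z_x\ge\frac j{51}\,\e^{-52}\ge\e^{-56}j.
\]
As $j>w\to\infty$, for large $d$ we have $Z_x\ge4$, and so $\e(Z_x-2)\ge Z_x$. By Lemma~\ref{lemma-step}(2), the square of the left side of~\eqref{eq:heavy} is at most $A^2j/Z_x\le\e^{56}A^2$. This proves the claim, since $2\omega_x^2/\Gamma\ge2w^2/\Gamma\to\infty$.

\emph{Step 2: all heavy vertices of the block.} Non-heavy vertices have slack at least $3w$. By~\eqref{eq:heavy} and Lemma~\ref{lemma-step}(1), every $x\in B_u\setminus\{u\}$ satisfies
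\[
a_x\le A\,\omega_x\sqrt{2/\Gamma}
+\frac A{\sqrt w}\sum_{\substack{i\text{ non-heavy}\\\text{child of }x}}\sqrt{\xi_k(i)}
+\sum_{\substack{y\text{ heavy}\\\text{child of }x}}a_y.
\]
(For pinned $x$ this is trivial.) Iterating through the finite block gives
\begin{equation}\label{eq:cluster}
\sum_{x\text{ heavy child of }u}a_x\le A\Bigl(W_u\sqrt{2/\Gamma}+H/\sqrt w\Bigr).
\end{equation}

\emph{Step 3: the top vertex.} Now let $j=|J_u|$, so that $j\le D_u\le q$. By~\eqref{eq:cluster}, the sum of $a_i^2$ over all children of $u$ is at most $A^2(j+F)$. Lemma~\ref{lemma-Z} with $\ell=\gamma_u+j$, together with $\e^{1-y}\ge2-y$, gives
\[
\e Z_u\ge2\ell-\Bigl(1+\frac1\Gamma\Bigr)j\ge j+2\gamma_u-\frac q\Gamma.
\]
Since $q/\Gamma=(1+o(1))w/0.28$, for large $d$ we have $q/\Gamma+2\e\le4w$. Thus $\e(Z_u-2)\ge j+2\gamma_u-4w\ge j+2w>0$, and Lemma~\ref{lemma-step}(2) yields
\begin{equation}\label{eq:top}
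a_u^2\le A^2\,\frac{j+F}{j+2\gamma_u-4w}.
\end{equation}

Suppose that $\xi_{k+1}(u)=0$. Then $\gamma_u\ge0.28s$, $W_u\le0.27s$ and $H\le\Xi\le w$. We have $w=o(s)$ and $2\cdot0.27^2/0.28<0.521$. So for large $d$, $F\le0.53s$ and $2\gamma_u-4w\ge0.55s$. The fraction in~\eqref{eq:top} is then at most
\[
\frac{j+0.53s}{j+0.55s}\le1-\frac{0.02s}{q+0.55s}\le1-\frac{s}{100d}=\rho.
\]
If $\xi_{k+1}(u)\ne0$, the fraction is at most $1+F/(2w)=\xi_{k+1}(u)/2\le\rho\,\xi_{k+1}(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-block}]
The \emph{generation} of a non-heavy vertex $u\ne v$ is the number of non-heavy vertices other than $v$ on the path from $v$ to $u$, including $u$. Let $S$ be the set of vertices of generation $k+1$. By the hypothesis, they all have depth less than $r$, and every vertex at depth $r$ has an ancestor among them. Their slack is at least $3w\ge2$. So $S$ is an $r$-cutset.

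If $u$ has generation $g\le k$, then $B_u$ consists of inner vertices, and the vertices of $\partial^+B_u$ have generation $g+1$. Induction on $m=0,\dots,k$ therefore shows that
\[
a_u^2\le16\rho^m\max(1,\xi_m(u))\qquad\text{for all $u$ of generation }k+1-m.
\]
The base case is Lemma~\ref{lemma-ends} and the step is Lemma~\ref{lemma-block}. Generation $1$ is $\partial^+B_v$. Repeated use of Lemma~\ref{lemma-step}(1) in $B_v$ gives $a_v\le\sum_{i\in\partial^+B_v}a_i$. The resulting bound on $a_v$ does not depend on $\theta,\Lambda,\sigma,\tau$, so Lemma~\ref{lemma-ends} completes the proof.
\end{proof}

\section{Strong spatial mixing on random graphs}\label{sec:random}

From now on $T$ is a Poisson tree. We say that $(d,q)$ \emph{has decay} if there are $C_1,C_2>0$, depending only on $d$ and $q$, such that
\begin{equation}\label{eq:decay}
\E[\err_r(T)]\le C_1\e^{-C_2r}\qquad\text{for all }r\ge1.
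\end{equation}
We establish decay under each condition of Assumption~\ref{assumption} and then transfer it to $G(n,d/n)$. The explicit condition comes first.

\begin{lemma}\label{lemma-explicit}
If $d>1$ and $q\ge1.4d+23$, then $(d,q)$ has decay.
\end{lemma}

\begin{proof}
We first show that $\Phi=\E[Df_q(D)]=d\,\E[f_q(D+1)]$ is less than $1$. With $M=q-3$,
\[
\Phi=\frac d\e\,\E\Bigl[\frac{1}{M-D};\,D<M\Bigr]+d\,\E\bigl[D+1;\,D\ge M\bigr].
\]
Put $m=M-d\ge0.4d+20$, $X=D-d$ and $y=d/m$. Then $y<2.5$ and $1/m\le(2.5-y)/50$. If $D<M$, then $m-X\ge1$ and
\[
\frac1{M-D}=\sum_{i=0}^3\frac{X^i}{m^{i+1}}+\frac{X^4}{m^4(m-X)}\le\sum_{i=0}^3\frac{X^i}{m^{i+1}}+\frac{X^4}{m^4}.
\]
The last polynomial is positive when $D\ge M$. The first four moments of $X$ are $0$, $d$, $d$ and $3d^2+d$. Hence
\[
d\,\E\Bigl[\frac1{M-D};\,D<M\Bigr]\le y+\frac{y^2+3y^3+2y^2/m}{m}
\le y+\frac{1.1y^2+3y^3}{50}\,(2.5-y)\le2.51.
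\]
In the last step we used that $1.1y^2+3y^3$ is below $50$ for $y\le2.4$ and below $54$ for $y\le2.5$.

For the second term, use $\I[D\ge M]\le1.5^{D-M}$ and $1.4\ln1.5-0.5>1/15$:
\[
d\,\E[D+1;\,D\ge M]\le d(1.5d+1)\e^{d/2}1.5^{-M}
\le\frac{(1.5d^2+d)\e^{-d/15}}{1.5^{20}}
\le\frac{1.5(30/\e)^2+15/\e}{3325}<0.06.
\]
Therefore $\Phi<2.51/\e+0.06<1$.

Let $0\le k<r$. Let $S$ consist of the vertices that have depth at least $k$ and slack at least $2$, and that have no proper ancestor with both properties. This is an $r$-cutset unless some downward path from depth $k$ to depth $r-1$ has only vertices of slack at most $1$. Since $\E[D;\,D\ge q-1]\le\Phi$, the expected number of such paths is at most $d^k\Phi^{r-1-k}$. The products in Theorem~\ref{thm-pointwise}, summed over all vertices $x$ at depth $h$, have expectation $\Phi^h$. By Jensen's inequality and $\err_r(T)\le1$,
\[
\E[\err_r(T)]\le d^k\Phi^{r-1-k}+4\Bigl(\frac{\Phi^k}{1-\Phi}\Bigr)^{1/2}.
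\]
Take $k=\lfloor\eta r\rfloor$, where $\eta\in(0,1)$ is small enough that $d^\eta\Phi^{1-\eta}<1$.
\end{proof}

We turn to condition (a). For each $q$, let $d_q$ be the unique solution of $\lambda(d_q,q)=10^{-5}$. As $q\to\infty$ we have $d_q\to\infty$, because $\lambda(d,q)\to0$ for each fixed $d$. By~\eqref{eq:window}, $Q_0(d_q)\le q\le Q_{30}(d_q)$ for large $q$. So the pairs $(d_q,q)$ are in the regime~\eqref{eq:regime}.

In the next two lemmas $d=d_q$, $q$ is large, and asymptotic notation refers to $q\to\infty$. The first lemma says that heavy vertices do not percolate and that block weights have exponential tails.

\begin{lemma}\label{lemma-weight}
We have $\E[D_v;\,v\text{ heavy}]\le1/4$. Almost surely all blocks are finite, and $\E|\partial^+B_v|\le2d$. Moreover,
\[
\E\bigl[\exp(0.96\,W_v/w)\bigm|D_v\bigr]\le\e^{D_v/d}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:tail} and $sw=d$,
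\[
\Pr[v\text{ heavy}]=\Pr[D>q-3w]=(\e^3+o(1))\Pr[D\ge q-2]\le\frac{21\cdot10^{-5}}d.
\]
For $i\ge q$ we have $\Pr[D=i+1]/\Pr[D=i]\le d/q=(1+1/w)^{-1}\le\e^{-0.99/w}$. So $Y=(D_v-q)_+/w$ satisfies $\Pr[Y\ge y\mid v\text{ heavy}]\le\e^{-0.99y}$ for all $y\ge0$. It follows that $\E[\e^{0.98Y}\mid v\text{ heavy}]\le99$.

Put $\phi=0.96/w$. Then
\[
\phi\,\omega_v+\frac{D_v}d\le0.96+\frac qd+\Bigl(0.9792+\frac wd\Bigr)Y\le2+0.98Y,
\]
and hence
\begin{equation}\label{eq:mgf}
\E\bigl[\exp(\phi\,\omega_v+D_v/d);\,v\text{ heavy}\bigr]\le\frac{99\cdot21\cdot10^{-5}\,\e^2}d\le\frac1{4d}.
\end{equation}
As $D_v\le d\,\e^{D_v/d}$, this gives $\E[D_v;\,v\text{ heavy}]\le1/4$. The expected number of vertices at depth $m+1$ whose ancestors at depths $1,\dots,m$ are all heavy is therefore at most $d\,4^{-m}$. Summing over $m\ge0$ shows that $(B_v\setminus\{v\})\cup\partial^+B_v$ has expected size at most $2d$. In particular $B_v$ is almost surely finite, and so is every other block.

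Let $W^{(m)}$ be the contribution to $W_v$ from depths at most $m$. We show by induction that $\E[\e^{\phi W^{(m)}}\mid D_v]\le\e^{D_v/d}$. This is clear for $W^{(0)}=0$. Given $D_v$, the variable $\e^{\phi W^{(m+1)}}$ is a product of $D_v$ independent factors, one for each child, and the factor of a non-heavy child is $1$. By the induction hypothesis applied at the child, and by~\eqref{eq:mgf}, each factor has mean at most $1+\frac1{4d}\le\e^{1/d}$. This completes the induction. Monotone convergence gives the last claim.
\end{proof}

Write $\Pr'$ and $\E'$ for probability and expectation conditioned on the root being non-heavy. We use the branching property in the following form. Given the sets $B_v$ and $\partial^+B_v$, which determine $D_v$ and $W_v$, the subtrees rooted at the vertices of $\partial^+B_v$ are independent and have law $\Pr'$. The next lemma shows that charges do not accumulate.

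\begin{lemma}\label{lemma-charge}
For large $q$, we have $\E'[\xi_k(v)^{100}]\le d^{-0.51}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $\epsilon=d^{-0.51}$. None of the $O(\cdot)$ and $o(\cdot)$ terms below depends on $k$. By~\eqref{eq:tail},
\[
\Pr{}'[v\text{ is not light}]=O\bigl(\Pr[D>d+0.72s]\bigr)\le d^{-0.5184+o(1)}.
\]
This settles $k=0$.

Put $U=1+W_v/w$. A non-heavy root has $D_v\le q$, so Lemma~\ref{lemma-weight} gives $\E'[\e^{0.96W_v/w}\mid D_v]\le3$. In particular $\E'[U^{300}\mid D_v]=O(1)$. Since being light depends only on $D_v$,
\begin{equation}\label{eq:bad1}
\E'[U^{200};\,v\text{ is not light}]\le d^{-0.5184+o(1)}.
\end{equation}
Since $U^{200}=O(\e^{0.01W_v/w})$ and $s/w=(2+o(1))\ln d$, we also have
\begin{equation}\label{eq:bad2}
\E'[U^{200};\,W_v>0.27s]=O\bigl(\e^{-0.95\cdot0.27s/w}\bigr)\le d^{-0.513+o(1)}.
\end{equation}

Assume the lemma for $k$, and let $\Xi,H,F$ be as in Definition~\ref{def-charge} with $u=v$. Each heavy $x$ has $D_x\le q\,\omega_x/w$. So $N=|\partial^+B_v|\le\sum_{x\in B_v}D_x\le qU$.

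Suppose that $Y_1,\dots,Y_N$ are independent, take values in $\{0\}\cup[1,\infty)$, and satisfy $\E[Y_i^m]\le\epsilon$. Then $\E[Y_i^b]\le\epsilon$ for $1\le b\le m$. Expand $(\sum_iY_i)^m$ and group the terms by the partition $\mathcal P$ of $\{1,\dots,m\}$ that records which indices coincide. There are at most $m^m$ partitions, so
\[
\E\Bigl[\Bigl(\sum_iY_i\Bigr)^m\Bigr]\le\sum_{\mathcal P}(N\epsilon)^{|\mathcal P|}\le m^m\max(1,N\epsilon)^m.
\]
We apply this conditionally on $B_v$ and $\partial^+B_v$, once with $Y_i=\xi_k(i)$ and $m=100$, and once with $Y_i=\sqrt{\xi_k(i)}$ and $m=200$. Here $\max(1,N\epsilon)\le q\epsilon U$ and $q\epsilon/w=d^{-0.01+o(1)}$. Thus
\begin{equation}\label{eq:bad3}
\begin{aligned}
\E'\bigl[(\Xi/w)^{100}\bigm|B_v,\partial^+B_v\bigr]&\le d^{-1+o(1)}U^{100},\\
\E'\bigl[(H/w)^{200}\bigm|B_v,\partial^+B_v\bigr]&\le d^{-2+o(1)}U^{200}.
\end{aligned}
\end{equation}

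Since $\Gamma\ge4w$, we have $2+F/w\le2U^2+\Xi/w+2(H/w)^2$. Also $\I[\Xi>w]\le(\Xi/w)^{100}$. By Definition~\ref{def-charge}, $\xi_{k+1}(v)^{100}$ is therefore at most an absolute constant times
\[
U^{200}\Bigl(\I[v\text{ is not light}]+\I[W_v>0.27s]+(\Xi/w)^{100}\Bigr)+(\Xi/w)^{100}+(H/w)^{200}.
\]
Taking expectations and using \eqref{eq:bad1}, \eqref{eq:bad2}, \eqref{eq:bad3} and $\E'[U^{300}]=O(1)$, we get
\[
\E'[\xi_{k+1}(v)^{100}]\le d^{-0.5184+o(1)}+d^{-0.513+o(1)}+d^{-1+o(1)}\le\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma-sharp}
There is an absolute constant $q_0$ such that if $d>1$, $q\ge q_0$ and $\lambda(d,q)\le10^{-5}$, then $q\ge d+2$ and $(d,q)$ has decay.
\end{lemma}

\begin{proof}
We have $d\le d_q$, and $d_q\le q-2$ for large $q$. A Poisson tree of mean $d$ can be realized as a subtree of one of mean $d_q$. By Proposition~\ref{prop-monotone}, we may therefore assume that $d=d_q$.

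Let $r\ge2$ and $k=\lfloor r/(4\ln(4d))\rfloor$. All blocks are almost surely finite. If the remaining hypothesis of Theorem~\ref{thm-block} fails, there is a downward path $v=v_0,\dots,v_{r-1}$ such that at most $k$ of $v_1,\dots,v_{r-2}$ are non-heavy. Give each path to depth $r-1$ a factor $1/(4d)$ for each non-heavy vertex among $v_1,\dots,v_{r-2}$. By Lemma~\ref{lemma-weight}, the expected sum of the resulting products is at most $d(\frac14+\frac14)^{r-2}$. An offending path has product at least $(4d)^{-k}$. So the hypothesis fails with probability at most
\[
(4d)^{k+1}2^{-r}\le4d\,\e^{-(\ln2-1/4)r}.
\]
By Lemma~\ref{lemma-charge}, $\E'\sqrt{\max(1,\xi_k(v))}\le2$. The branching property, Lemma~\ref{lemma-weight} and Theorem~\ref{thm-block} now give
\[
\E[\err_r(T)]\le4d\,\e^{-(\ln2-1/4)r}+16d\,\rho^{k/2}.
\]
Both terms are exponentially small in $r$.
\end{proof}

We can now fix the constant in Assumption~\ref{assumption}:
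\[
\lambda_0=\min\bigl(10^{-5},\ \Pr[\Poi(1)\ge q_0]\bigr).
\]
For $d>1$ we have $\lambda(d,q)>\Pr[\Poi(1)\ge q-2]$. So condition (a) forces $q\ge q_0$, and Lemma~\ref{lemma-sharp} applies.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Under either condition $q\ge d+2$, and~\eqref{eq:decay} holds by Lemma~\ref{lemma-explicit} or Lemma~\ref{lemma-sharp}. Couple $G$ and $T$ as in Proposition~\ref{prop-graph}, and assume its three conclusions. By the third, $G$ can be $q$-colored greedily. Let $t'=\min(t(n),L)$, which tends to infinity. By Markov's inequality and a union bound, with probability $1-O(\e^{-C_2t'/2})$ we also have
\[
\err_r(T)\le\e^{-C_2r/2}\qquad\text{for all integers }r\ge t'.
\]

Take $\Lambda,\sigma,\tau$ with $\dist(v,\Delta)\ge t(n)$. If $\Delta$ misses the component of $v$, the two marginals are equal. Otherwise let $r=\min(\dist(v,\Delta),L)\ge t'$. As $\dist(v,\Delta)=O(\ln n)$, we have $r\ge C_3\,\dist(v,\Delta)$ for some $C_3=C_3(d)>0$.

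Condition further on the colors of all vertices at distance at least $r$ from $v$. The ball of radius $r$ induces $T_r$. So $\mu_v^\sigma$ is a convex combination of root marginals in $T_r$, each under a feasible pinning that consists of some coloring of depth $r$ and the restriction of $\sigma$ to smaller depths. The same holds for $\tau$, which agrees with $\sigma$ at those depths. Any marginal of the first kind is within $\err_r(T)$ of any marginal of the second kind. Hence
\[
\|\mu_v^\sigma-\mu_v^\tau\|_{\TV}\le\err_r(T)\le\exp\bigl(-\tfrac12C_2C_3\,\dist(v,\Delta)\bigr).\qedhere
\]
\end{proof}

For the converse, we show that when $\lambda(d,q)>1$ the paths in Yin's example percolate, and so come within bounded distance of $v$.

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Call a vertex of $T$ \emph{full} if it has at least $q-1$ children. Given that the root is full, the vertices joined to it by paths of full vertices form a Galton--Watson tree. Its mean offspring is
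\[
\E[D\mid D\ge q-1]\cdot\Pr[D\ge q-1]=d\Pr[D\ge q-2]=\lambda(d,q)>1.
\]
So with positive probability the root starts an infinite downward path of full vertices. When $T$ survives, its generation sizes tend to infinity almost surely, and hence almost surely some vertex starts such a path. Choose $K\ge1$ so that, with probability at least $\zeta(d)-\epsilon$, some vertex at depth at most $K$ does. Put $\delta=q^{-K}$.

Assume this event and the conclusions of Proposition~\ref{prop-graph}. Let $v=v_0,v_1,\dots$ be a downward path in $T$ such that $v_i$ is full for all $i\ge k$, where $k\le K$. Let $1/\delta\le r\le\frac{\ln n}{6\ln d}$. Then $r>k$, and $r+1\le L$ for large $n$.

Take $R=\{v_0,\dots,v_{r-1}\}$. Its boundary consists of $v_r$ and the off-path children of the vertices of $R$. Color the off-path children with colors from $\{3,\dots,q\}$, using all $q-2$ of these colors below each $v_i$ with $k\le i<r$. Complete this to $\sigma$ by giving $v_r$ color $1$, and to $\tau$ by giving it color $2$.

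Both colorings are feasible in $G$. They extend to $R$ by alternating the colors $1$ and $2$. The set $R\cup\partial R$ is connected and the ball of radius $r+1$ induces a tree, so every other vertex of $G$ has at most one neighbor in this set. Color the other vertices greedily, in the order of Proposition~\ref{prop-graph}(3). Each of them sees at most $q-1$ colors.

Under $\sigma$, the vertices $v_{r-1},\dots,v_k$ are forced to alternate between $1$ and $2$. For $i\le k$, let $n_i(c)$ be the number of proper colorings of $v_i,\dots,v_{r-1}$ that are compatible with $\sigma$ and give $v_i$ color $c$. Then $|n_k(1)-n_k(2)|=1$. For $i<k$ and $c\in\{1,2\}$ we have
\[
n_i(c)=\sum_bn_{i+1}(b)-n_{i+1}(c).
\]
It follows that $|n_0(1)-n_0(2)|=1$, while $\sum_cn_0(c)\le q^k$. Since $\tau$ is obtained from $\sigma$ by exchanging colors $1$ and $2$,
\[
|\mu_v^\sigma(1)-\mu_v^\tau(1)|=|\mu_v^\sigma(1)-\mu_v^\sigma(2)|\ge q^{-k}\ge\delta.\qedhere
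\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-threshold}]
Choose a constant $b$ with $\e^{-b/2}/(2\sqrt\pi)<\lambda_0$. By~\eqref{eq:window}, for large $d$ condition (a) holds for all $q\ge Q_b(d)$.

On the other hand $\e^2/(2\sqrt\pi)>1$. So for large $d$, the value $q=Q_{-4}(d)$ satisfies $q\ge d+2$ and $\lambda(d,q)>1$. Theorem~\ref{thm-lower} with $\epsilon=\zeta(d)/2$ shows that the conclusion of Theorem~\ref{thm-main} fails for this $q$ and $t(n)=\lfloor\frac{\ln n}{6\ln d}\rfloor$. Thus
\[
Q_{-4}(d)<q^*(d)\le Q_b(d)
\]
for large $d$. This is the first asymptotic formula, and expanding the square root gives the second.

Finally, there is an absolute constant $d_0$ such that $q^*(d)\le Q_b(d)\le d+\sqrt{2d\ln d}$ for $d\ge d_0$. Choose an integer $\beta>0$ with $\lambda(d_0,\beta)\le\lambda_0$. By the monotonicity of $\lambda$, we have $q^*(d)\le\beta$ for $1<d\le d_0$.
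\end{proof}

\end{document}
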